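\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\toP}{\rightarrow_{\mathbb{P}}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Consistency Proof for Online Parameter Inference\\[2pt] in State-Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhou and Jasra proposed an online version of SMC$^2$ which is restarted from a kernel density estimate after each block of observations. We give a short, self-contained proof of their consistency theorem. It rests on one variance inequality, applied first inside a block and then across blocks. No convergence theorem for particle methods is quoted, and no continuity of the MCMC kernels is needed. With $N$ particles and a $d$-dimensional parameter, any bandwidth with $h\to0$ and $Nh^d\to\infty$ is allowed. The original formulation needs some corrections, which we state and justify. The accompanying bound on the asymptotic bias follows in a few lines.
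\end{abstract}

\section{Introduction}

In a state-space model, a Markov chain $\{X_n\}_{n\geq0}$ on $\X$ is seen only through observations $\{Y_n\}_{n\geq1}$. If the static parameter $\theta\in\bbR^d$ has prior density $\pi$, then $(\theta,X_{0:n},Y_{1:n})$ has density
$$
\pi(\theta)\nu_\theta(x_0)\prod_{k=1}^n f_\theta(x_k|x_{k-1})g_\theta(y_k|x_k).
$$
The SMC$^2$ algorithm \cite{chopin} approximates the resulting posteriors by sequential Monte Carlo (SMC) with particle MCMC moves \cite{andrieu}. Each move revisits all of the data. To bound the cost, Zhou and Jasra \cite{zj} cut the data into blocks of length $T$, and start each block from a kernel density estimate built on the output of the preceding one. Their main result \cite[Theorem 3.1]{zj} is that this is consistent when the bandwidth shrinks suitably. A second result \cite[Theorem 3.2]{zj} bounds the bias when it does not.

The proof in \cite{zj}, which is the only one known to us, carries convergence in probability from each time step to the next. It appeals to standard SMC theory for the first block and to \cite{crisan} for the density estimate. The MCMC kernels of later blocks are random, and are compared with ideal kernels through a continuity assumption taken from \cite{beskos}. The details are given up to time $T+2$.

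Two observations make these ingredients unnecessary. First, given the earlier blocks, each MCMC kernel is fixed and preserves its own target, so it drops out of the mean of the unnormalized particle measure. Second, if the normalizing constants are carried from block to block, then the mean of the output is explicit: it is the unnormalized posterior of a model in which $\theta$ is jittered every $T$ steps. It remains to bound a variance and to let the jitter vanish, and this is done for all blocks at once.

Section \ref{sec:algo} describes the algorithm and related work. Section \ref{sec:theory} states the results and compares them with those printed in \cite{zj}, and Section \ref{sec:summary} concludes. The proofs are in the appendix.

\section{Algorithm}\label{sec:algo}

\subsection{Notations}

We write $\mathcal{B}_b(E)$ for the bounded measurable functions on $E$. A kernel $Q$ acts on measures as $\mu Q$ and on functions as $Q\varphi$; it is sub-Markov if it is non-negative and $Q1\leq1$. The measure with density $G$ w.r.t.~$\mu$ is $G\mu$. Measures are identified with their densities, and $\|\cdot\|_1$ is the $L^1$ norm.

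The parameter space is $\bbR^d$. A model on a subset is included by extending $\pi$ and $g$ by zero, and $\nu$ and $f$ arbitrarily. Let $K$ be a probability density on $\bbR^d$ and $K_h(\theta)=h^{-d}K(\theta/h)$. Three kernels on $\bbR^d\times\X$ perform prediction, weighting and jittering:
\begin{gather*}
uF(\theta,x)=\int u(\theta,x')f_\theta(x|x')dx',\qquad
uD_k(\theta,x)=u(\theta,x)g_\theta(y_k|x),\\
uJ_h(\theta,x)=\int K_h(\theta-\theta')u(\theta',x)d\theta'.
\end{gather*}
The data and the integers $B,T,N_x\geq1$ are fixed. In block $b\in\{1,\dots,B\}$ we put $t=(b-1)T$. Set
$$
L_b=FD_{t+1}\cdots FD_{t+T},\qquad v_0(\theta,x)=\pi(\theta)\nu_\theta(x),\qquad v_b=v_{b-1}L_b .
$$
Thus $v_b$ is the unnormalized posterior density of $(\theta,X_{bT})$, and $Z_b=v_b(1)$ is the marginal likelihood of $y_{1:bT}$. The density of $(\theta,X_{t+1})$ given $y_{1:t}$ is
$$
\zeta_b=v_{b-1}F/Z_{b-1}.
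$$

\subsection{SMC$^2$ on One Block}

A block has stages $p=0,\dots,T$; the index $b$ is omitted when it is clear. At stage $p<T$, a particle $\alpha\in\E_p$ consists of $\theta$ together with the states and ancestor indices of an inner particle filter of size $N_x$, run from the start of the block to time $t+p+1$. Its weight is
$$
G_p(\alpha)=\frac1{N_x}\sum_{i=1}^{N_x}g_\theta(y_{t+p+1}|x^i_{t+p+1}).
$$
For $1\leq p<T$, the Markov kernel $R_p$ from $\E_{p-1}$ to $\E_p$ appends one step of the inner filter. Independently for each $i$, it draws an index $a$ with probability proportional to $g_\theta(y_{t+p}|x^a_{t+p})$, and then $x^i_{t+p+1}\sim f_\theta(\cdot|x^a_{t+p})$. The last kernel $R_T$ draws one index $a$ in the same way and appends the state $x^*=x^a_{t+T}$, so that $\E_T=\E_{T-1}\times\X$. Here and below, selection is uniform if all the weights vanish.

The block is started from a probability density $z(\theta,x)=z(\theta)z(x|\theta)$. Define
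\begin{equation}\label{eq:flow}
\gamma_0[z](\theta,x_{t+1}^{1:N_x})=z(\theta)\prod_{i=1}^{N_x}z(x_{t+1}^i|\theta),\qquad
\gamma_p[z]=(G_{p-1}\gamma_{p-1}[z])R_p .
\end{equation}
In the first block only $z=\zeta_1$ occurs, and $\gamma_0[\zeta_1]$ stands instead for the usual initial law of SMC$^2$, which also records the inner filter at time $0$. In either case, each pair $(\theta,x^i_{t+1})$ has density $z$ under $\gamma_0[z]$.

Let $\eta_p[z]$ and $\pi_p[z]$ be the probability measures proportional to $\gamma_p[z]$ and $G_{p-1}\gamma_{p-1}[z]$ respectively. The latter is the SMC$^2$ target at time $t+p$. Let $P_p[z]$ be any Markov kernel, depending measurably on $z$, which leaves $\pi_p[z]$ invariant. It is the identity if $p=T$ or if $G_{p-1}\gamma_{p-1}[z]=0$.

At stage $0$, one draws $N$ independent particles from $\gamma_0[z]$. At stage $p\geq1$, one draws $N$ conditionally independent particles from
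\begin{equation}\label{eq:step}
\frac{(G_{p-1}\eta^N_{p-1})P_p[z]R_p}{\eta^N_{p-1}(G_{p-1})},
\end{equation}
where $\eta^N_{p-1}$ is the empirical measure of the preceding stage.

\subsection{Perfect and Approximate Algorithms}

The perfect algorithm runs block $b$ from $z=\zeta_b$, and we write $\eta_{p,b}=\eta_p[\zeta_b]$. The approximate algorithm runs it from $z=\zeta_b^N$, where $\zeta_1^N=\zeta_1$ and
\begin{equation}\label{eq:kde}
\zeta^N_{b+1}(\theta,x)=\mu_b^NJ_hF(\theta,x)=\frac1N\sum_{j=1}^NK_h(\theta-\theta^j)f_\theta(x|x^{*j}).
\end{equation}
Here $\mu^N_b$ is the empirical measure of the pairs $(\theta^j,x^{*j})$ at stage $T$ of block $b$. From now on, $\eta^N_{p,b}$ refers to the approximate algorithm.

\subsubsection{Remarks}\label{sec:remarks}

The measures $\eta_{p,b}$ and $\eta^N_{p,b}$ are the $\check\eta_{n,bT}$ and $\check\eta^N_{n,bT}$ of \cite{zj}, with every block indexed as the first one is there. Two details of the description in \cite{zj} have been corrected. Neither changes anything when $N_x=1$. For $N_x>1$, both are needed if the algorithm is to target the posterior.
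\begin{itemize}
\item The initial law is printed as $\prod_i z(\theta,x^i)$. This has $\theta$-marginal $z(\theta)^{N_x}$, so it counts the prior and the past data $N_x$ times. In \eqref{eq:flow} they are counted once.
\item The state $x^*$ is taken there to be the first inner particle, which does not have the filtering law. For $T=1$ and $b\geq2$, its law given $\theta$ is a mixture of the filter and the predictor, with weights $1/N_x$ and $1-1/N_x$. We use the weighted draw of \cite{andrieu,chopin}.
\end{itemize}

\subsection{Related Work}

The tools used below are classical. The lack of bias of unnormalized particle measures, and the decomposition of their variance over time steps, are due to Del Moral; see \cite{delmoral}. Lemma \ref{lem:var} is a form of that decomposition which retains the mean of $\varphi^2$ in place of its supremum. The view of kernel smoothing as artificial dynamics for $\theta$ appears in \cite{liu}, and the error caused by such dynamics is analyzed for other algorithms in \cite{nested,fang}. Density estimates built from particle filters are studied in \cite{crisan,legland}. The treatment of \eqref{eq:kde} by bias and variance, under $h\to0$ and $Nh^d\to\infty$, follows the theory for independent samples \cite{devroye}. The contribution here is to reduce the theorem of \cite{zj} to that calculation.

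\section{Theoretical Results}\label{sec:theory}

As in \cite{zj}, each function $(\theta,x)\mapsto g_\theta(y_n|x)$ is bounded, and $Z_B>0$ so that the posteriors exist. The symbol $\toP$ means convergence in probability as $N\to\infty$.

\subsection{Consistency}

The second of the following hypotheses concerns a point $(\theta,x)$, and is used only for convergence at that point.
\begin{itemize}
\item[(\textbf{H1})] $K$ is bounded, and $h=h_N$ satisfies $h\to0$ and $Nh^d\to\infty$.
\item[(\textbf{H2})] $f_\theta(x|\cdot)$ is bounded. For $1\leq b\leq B$, the map $\theta'\mapsto v_b(\theta',\cdot)$ from $\bbR^d$ to $L^1(\X)$ is bounded, and is continuous at $\theta$.
\end{itemize}
The next result is proved in Appendix \ref{app:consis}.

\begin{theorem}\label{theo:consis}
Assume (H1). For all $1\leq b\leq B$, $0\leq p\leq T$ and $\varphi\in\mathcal{B}_b(\E_p)$,
$$
\eta^N_{p,b}(\varphi)\toP\eta_{p,b}(\varphi)\qquad\text{and}\qquad\|\zeta^N_b-\zeta_b\|_1\toP0 .
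$$
Moreover, $\zeta_b^N(\theta,x)\toP\zeta_b(\theta,x)$ at every point $(\theta,x)$ at which (H2) holds.
\end{theorem}

\begin{rem}
The first and last limits are the two assertions of \cite[Theorem 3.1]{zj}, which is stated under assumptions (A1--4). These include a bounded $K$ and $h=N^{-1/(2(d+1))}$, so they imply (H1). The first assertion therefore holds without the continuity and moment conditions on $K$ in (A1), the Lipschitz condition (A2), or the continuity condition (A4) on the MCMC kernels.

Assumption (A3) also asks that $K_h$ be bounded uniformly in $N$. This is impossible, since $\|K_h\|_\infty=h^{-d}\|K\|_\infty$. Taken literally, the printed theorem is thus vacuous. We have deleted this clause and make no use of it.
\end{rem}

\begin{rem}\label{rem:h2}
Hypothesis (H2) makes explicit what the second assertion requires. The proof in \cite{zj} treats $f_\theta(x|\cdot)$ as a bounded function. Assumption (A2) says that $\check\eta_{n,bT}(\theta)$ is Lipschitz in $\theta$. If this is understood in the $L^1$ norm over the remaining coordinates, then $\theta\mapsto v_b(\theta,\cdot)$ is Lipschitz, by marginalization. It is then also bounded, because its norm is Lipschitz and integrable on $\bbR^d$. So (H2) holds at every point. Appendix \ref{app:ex} shows that, once the impossible clause is deleted, the second assertion is false if (A2) refers only to the $\theta$-marginal, or if $f_\theta(x|\cdot)$ may be unbounded.
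\end{rem}

\subsection{Bias}

Now let $h$ be fixed and $K$ bounded. Suppose that $g_\theta(y_n|x)>0$ for $n>T$, as is implied by assumption (A5) of \cite{zj}. We show in Appendix \ref{app:bias} that, for $b\geq2$, $\zeta^N_b$ has a deterministic limit $\zeta_b^h$ and the targets converge with it. The asymptotic bias is
$$
\mathsf{B}(bT,\varphi)=\big|\pi_T[\zeta_b](\varphi)-\pi_T[\zeta_b^h](\varphi)\big|,\qquad\varphi\in\mathcal{B}_b(\E_{T-1}).
$$
For $T\geq2$, the following is a part of (A5), in the form used in \cite[Appendix B]{zj}.
\begin{itemize}
\item[(\textbf{H3})] There are $\delta\geq1$, $\epsilon\in(0,1)$ and probability measures $\lambda_b$ such that, in each block $b\geq2$, one has $\sup G_{T-1}\leq\delta\inf G_{T-1}$ and $P_{T-1}[z]R_{T-1}(\alpha,\cdot)\geq\epsilon\lambda_b$ for all $\alpha$ and $z\in\{\zeta_b,\zeta_b^h\}$.
\end{itemize}

\begin{theorem}\label{theo:bias}
Let $C=2$ and take any $\rho_1=\rho_2\in(0,1)$. For all $2\leq b\leq B$,
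$$
\mathsf{B}(bT,\varphi)\leq C\|\varphi\|_\infty(1-\rho_1^{T-1}+\rho_2^{T-1}).
$$
If $T\geq2$ and (H3) holds, one may take $C=2(1-\epsilon/\delta)$.
\end{theorem}

\begin{rem}
The first statement is \cite[Theorem 3.2]{zj}, and it holds for any two probability measures. The proof there also ends with $\rho_1=\rho_2$, and its explicit bound is at least $4\|\varphi\|_\infty$. Only the second statement carries information about the algorithm.
\end{rem}

\section{Summary}\label{sec:summary}

Before normalization, the algorithm of \cite{zj} is unbiased for a model with a jittered parameter. Its variance obeys the usual bound for independent samples, up to a factor $b(T+1)$. Consistency then follows as for an ordinary kernel density estimate. As in \cite{zj}, the analysis is for a fixed number of blocks and multinomial resampling at every step. Dynamic resampling, and convergence uniformly in $b$, are not addressed.

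\appendix

\section{Technical Results: Consistency}\label{app:consis}

Dividing $g_\theta(y_n|x)$ by a constant changes neither the algorithm nor its targets, so we assume that $g\leq1$. Define the unnormalized particle measures and the jittered model by
$$
\Gamma_{p,b}=\eta^N_{p,b}\prod_{q<p}\eta^N_{q,b}(G_q),\qquad W_b=\prod_{c\leq b}\Gamma_{T,c}(1),\qquad V_b=W_b\mu_b^N,
$$
$$
w_0=v_0,\qquad w_b=w_{b-1}L_bJ_h .
$$
All of these measures have mass at most one. Call such a random measure $U$ \emph{$c$-accurate} if
$$
\Var U(\varphi)\leq c\,\Exp\, U(\varphi^2)\qquad\text{for every bounded measurable }\varphi .
$$
Everything that we need about the particles is in the next statement, which is proved after the theorem.

\begin{prop}\label{prop:main}
For every $N$ and $h$:
\begin{itemize}
\item[(i)] given the first $b-1$ blocks, $\Gamma_{p,b}$ has mean $\gamma_p[\zeta_b^N]$ and is $(p+1)/N$-accurate;
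\item[(ii)] $V_b$ has mean $w_{b-1}L_b$ and is $b(T+1)/N$-accurate.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{theo:consis}]
\emph{The jitter.} Let $\Delta_b(\theta)=\|w_b(\theta,\cdot)-v_b(\theta,\cdot)\|_1$, and let $(S_k)$ be a random walk started at $0$ whose steps have density $K$. We have
$$
w_b-v_b=(w_{b-1}-v_{b-1})L_bJ_h+(v_bJ_h-v_b),
$$
and $L_b$ contracts $L^1(\X)$ at each fixed $\theta$. Iterating gives
$$
\Delta_b(\theta)\leq\sum_{k=0}^{b-1}\Exp\big\|v_{b-k}(\theta-hS_{k+1},\cdot)-v_{b-k}(\theta-hS_k,\cdot)\big\|_1 .
$$
Under (H2), bounded convergence shows that $\Delta_b(\theta)\to0$ as $h\to0$. Without (H2), integrate over $\theta$ first: since translation is continuous in $L^1$, the same argument gives $\|w_b-v_b\|_1\to0$.

\medskip\noindent\emph{The density estimate.} Let $1\leq b<B$ and write $\zeta=\zeta_{b+1}$, $\zeta^N=\zeta^N_{b+1}$. By \eqref{eq:kde} and Proposition \ref{prop:main}(ii),
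$$
W_b\zeta^N(\theta,x)=V_b\big(K_h(\theta-\cdot)f_\theta(x|\cdot)\big)\quad\text{has mean}\quad m(\theta,x):=w_bF(\theta,x).
$$
For $\ell\geq0$, split $f$ as $(f\wedge\ell)+(f-\ell)_+$. The test function $\psi=K_h(\theta-\cdot)(f_\theta(x|\cdot)\wedge\ell)$ satisfies $\psi^2\leq\ell h^{-d}\|K\|_\infty\psi$. So Proposition \ref{prop:main}(ii) gives
$$
\Var V_b(\psi)\leq\kappa\,\ell\,m(\theta,x),\qquad\text{where }\kappa=\frac{b(T+1)\|K\|_\infty}{Nh^d}\to0 .
$$
The remaining part is non-negative, so its mean absolute deviation is at most twice its mean. Hence, wherever $m$ is finite,
\begin{equation}\label{eq:key}
\Exp\big|W_b\zeta^N(\theta,x)-m(\theta,x)\big|\leq\sqrt{\kappa\,\ell\,m(\theta,x)}+2\int w_b(\theta,x')\big(f_\theta(x|x')-\ell\big)_+dx' .
\end{equation}

Take $\ell=A\zeta(\theta,x)$ for a constant $A$, and integrate over $(\theta,x)$. Using the Cauchy--Schwarz inequality, and then replacing $w_b$ by $v_b$ on both sides, we obtain
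$$
\Exp\|W_b\zeta^N-Z_b\zeta\|_1\leq\sqrt{\kappa A}+3\|w_b-v_b\|_1+2\int v_b(\theta,x')\big(f_\theta(x|x')-A\zeta(\theta,x)\big)_+d(\theta,x',x).
$$
Let $N\to\infty$ and then $A\to\infty$. The last integral tends to zero by dominated convergence, because $v_b(\theta,x')f_\theta(x|x')$ is integrable and has integral zero over $\{\zeta(\theta,x)=0\}$. Thus $\|W_b\zeta^N-Z_b\zeta\|_1\toP0$. Comparing total masses gives $W_b\toP Z_b>0$, and so $\|\zeta^N-\zeta\|_1\toP0$.

Under (H2), take instead $\ell=\|f_\theta(x|\cdot)\|_\infty$. The integral in \eqref{eq:key} vanishes, $\zeta(\theta,x)$ is finite, and $|m(\theta,x)-Z_b\zeta(\theta,x)|\leq\ell\Delta_b(\theta)\to0$. Therefore $W_b\zeta^N(\theta,x)\toP Z_b\zeta(\theta,x)$, which gives the pointwise limit.

\medskip\noindent\emph{The empirical measures.} The measure $\gamma_p[z]$ is the image of $\gamma_0[z]$ under a sub-Markov kernel which does not depend on $z$. Changing the factors of the product in \eqref{eq:flow} one at a time, we find, for $b\geq2$,
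\begin{align}
\|\gamma_p[z]-\gamma_p[z']\|_1&\leq\int|z(\theta)-z'(\theta)|d\theta+N_x\int z(\theta)|z(x|\theta)-z'(x|\theta)|d(\theta,x)\nonumber\\
&\leq(1+2N_x)\|z-z'\|_1 .\label{eq:lip}
\end{align}
So $\gamma_p[\zeta_b^N](\varphi)\toP\gamma_p[\zeta_b](\varphi)$; for $b=1$ the two sides are equal. By Proposition \ref{prop:main}(i),
$$
\Exp\big[(\Gamma_{p,b}(\varphi)-\gamma_p[\zeta_b^N](\varphi))^2\big]\leq(p+1)\|\varphi\|_\infty^2/N .
$$
Hence $\Gamma_{p,b}(\varphi)\toP\gamma_p[\zeta_b](\varphi)$. Divide by the same limit for $\varphi=1$. This is permitted because $\gamma_p[\zeta_b](1)\geq\gamma_T[\zeta_b](1)=Z_b/Z_{b-1}>0$, by \eqref{eq:inner} below.
\end{proof}

\begin{lem}\label{lem:var}
Let $U$ be $c$-accurate and $\mathscr{F}$-measurable, and let $Q$ be a deterministic sub-Markov kernel. Suppose that, given $\mathscr{F}$, the random measure $V$ has mean $UQ$ and is $c'$-accurate. Then $V$ has mean $(\Exp U)Q$ and is $(c+c')$-accurate.
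\end{lem}

\begin{proof}
The mean is given by the tower property. Since $(Q\varphi)^2\leq Q(\varphi^2)$,
$$
\Var V(\varphi)=\Var U(Q\varphi)+\Exp\Var(V(\varphi)|\mathscr{F})\leq c\,\Exp\,UQ(\varphi^2)+c'\,\Exp\,V(\varphi^2)=(c+c')\,\Exp\,V(\varphi^2).
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The empirical measure of $N$ i.i.d.~points is $1/N$-accurate. Multiplication by a constant in $[0,1]$ preserves $c$-accuracy.

(i) Condition on the first $b-1$ blocks. This fixes $z=\zeta_b^N$ and the sub-Markov kernels $Q_p\varphi=G_{p-1}\cdot P_p[z]R_p\varphi$. The measure $\Gamma_0$ has mean $\gamma_0[z]$ and is $1/N$-accurate. By \eqref{eq:step}, given the earlier stages, $\Gamma_p$ has mean $\Gamma_{p-1}Q_p$ and is $1/N$-accurate; if all the weights vanish, both measures are zero. Invariance gives
$$
\gamma_{p-1}[z]Q_p=(G_{p-1}\gamma_{p-1}[z])P_p[z]R_p=(G_{p-1}\gamma_{p-1}[z])R_p=\gamma_p[z].
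$$
Now apply Lemma \ref{lem:var} $p$ times.

(ii) We first recall why the inner filter is unbiased. For $\varphi\in\mathcal{B}_b(\bbR^d\times\X)$, let $\overline\varphi(\alpha)$ be the average of $\varphi(\theta,\cdot)$ over the latest inner states in $\alpha$; on $\E_T$, let it be $\varphi(\theta,x^*)$. By the definition of $R_p$,
$$
G_{p-1}\cdot R_p\overline\varphi=\overline{D_{t+p}F\varphi}\quad(p<T),\qquad G_{T-1}\cdot R_T\overline\varphi=\overline{D_{t+T}\varphi}.
$$
As $\gamma_0[z](\overline\varphi)=z(\varphi)$, it follows that
\begin{equation}\label{eq:inner}
\gamma_T[z](\overline\varphi)=zD_{t+1}FD_{t+2}\cdots FD_{t+T}(\varphi).
\end{equation}
Now $V_b(\varphi)=W_{b-1}\Gamma_{T,b}(\overline\varphi)$, with $W_0=1$, and $\overline\varphi^{\,2}=\overline{\varphi^2}$ on $\E_T$. So, by (i), $V_b$ is $(T+1)/N$-accurate given the first $b-1$ blocks. By (i) and \eqref{eq:inner}, its conditional mean is $v_0L_1$ if $b=1$. For $b\geq2$ it is $V_{b-1}J_hL_b$, because $W_{b-1}\zeta_b^N=V_{b-1}J_hF$. Apply Lemma \ref{lem:var} across the blocks, with $Q=J_hL_b$.
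\end{proof}

\section{Proofs for Bias}\label{app:bias}

For fixed $h$, put $\zeta^h_{b+1}=w_bF/w_b(1)$. The denominator is positive, since $w_1(1)=Z_1$ and $g>0$ after time $T$. We still have $\kappa\to0$ in \eqref{eq:key}. The argument following that inequality, with $(w_b,w_b(1),\zeta^h_{b+1})$ in place of $(v_b,Z_b,\zeta)$, gives $\|\zeta^N_{b+1}-\zeta^h_{b+1}\|_1\toP0$. The targets then converge by \eqref{eq:lip}.

\begin{proof}[Proof of Theorem \ref{theo:bias}]
When $\rho_1=\rho_2$ the last factor equals one, and $\mathsf{B}(bT,\varphi)\leq2\|\varphi\|_\infty$ always holds. Under (H3), for both values of $z$,
$$
\pi_T[z]=\frac{G_{T-1}\eta_{T-1}[z]}{\eta_{T-1}[z](G_{T-1})}\geq\frac1\delta\,\eta_{T-1}[z]=\frac1\delta\,\pi_{T-1}[z]P_{T-1}[z]R_{T-1}\geq\frac\epsilon\delta\,\lambda_b .
$$
Removing this common part leaves two non-negative measures, each of mass $1-\epsilon/\delta$.
\end{proof}

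\section{Examples for Remark \ref{rem:h2}}\label{app:ex}

These examples play no part in the proofs. Take $d=T=N_x=1$, $B=2$, $g$ constant, $\pi$ standard normal, $h=N^{-1/4}$, and $K$ the symmetric triangular density on $[1,2]$. There are no MCMC moves, and every $\eta_{p,b}$ has the Lipschitz $\theta$-marginal $\pi$.

\emph{Regularity of the marginal is not enough.} Let $\X=\{0,1\}$ and $f_\theta(x|x')=\mathbb{I}_{\{x=x'\}}$. Let $X_0=0$ if $\theta\neq0$ and $X_0=1$ if $\theta=0$. Then $\zeta_2^N(0,1)=0$ almost surely, whereas $\zeta_2(0,1)=\pi(0)>0$.

\emph{The condition on $f$ cannot be dropped.} Let $\X=(0,2)$ and $\nu_\theta=(1-s)\mathbb{I}_{(0,1)}+s\mathbb{I}_{(1,2)}$, with $s=|\theta|\wedge1$. Let $f_\theta(x|x')=\nu_\theta(x)$ for $x\neq1$, and $f_\theta(1|x')=e^{1/(2-x')}\mathbb{I}_{\{x'>1\}}$. The joint laws are Lipschitz in $\theta$ for the $L^1$ norm, and $\zeta_2(0,1)=0$. An initial particle satisfies $-\theta/h\in[5/4,7/4]$ and $x_1>2-h$ with probability at least $ch^3=cN^{-3/4}$, for some $c>0$. So, with probability tending to one, at least one such particle is drawn and survives resampling. On that event, $\zeta_2^N(0,1)\geq(Nh)^{-1}e^{1/h}\to\infty$.

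\begin{thebibliography}{99}

\bibitem{andrieu} Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, \textbf{72}, 269--342.

\bibitem{beskos} Beskos, A., Jasra, A., Kantas, N. \& Thi\'ery, A. (2016). On the convergence of adaptive sequential Monte Carlo methods. \emph{Ann. Appl. Probab.}, \textbf{26}. arXiv:1306.6462.

\bibitem{chopin} Chopin, N., Jacob, P. E. \& Papaspiliopoulos, O. (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Statist. Soc. B}, \textbf{75}, 397--426.

\bibitem{crisan} Crisan, D. \& M\'iguez, J. (2014). Particle-kernel estimation of the filter density in state-space models. \emph{Bernoulli}, \textbf{20}, 1879--1929.

\bibitem{nested} Crisan, D. \& M\'iguez, J. (2018). Nested particle filters for online parameter estimation in discrete-time state-space Markov models. \emph{Bernoulli}, \textbf{24}. arXiv:1308.1883.

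\bibitem{delmoral} Del Moral, P. (2004). \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer.

\bibitem{devroye} Devroye, L. \& Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.

\bibitem{fang} Fang, Z., Gupta, A. \& Khammash, M. (2021). Convergence of regularized particle filters for stochastic reaction networks. arXiv:2110.07746.

\bibitem{legland} Le Gland, F. \& Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, \textbf{14}, 144--187.

\bibitem{liu} Liu, J. \& West, M. (2001). Combined parameter and state estimation in simulation-based filtering. In \emph{Sequential Monte Carlo Methods in Practice}, 197--223. Springer.

\bibitem{zj} Zhou, Y. \& Jasra, A. (2015). Biased online parameter inference for state-space models. arXiv:1503.00266. All numbering and comments above refer to this version.

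\end{thebibliography}

\end{document}
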